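# Exact Exponents for Domain Generalization: Holevo Information Governs the Number of Source Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization consumes two resources: source domains, and samples within each domain. Rademacher bounds control the error in terms of both, but do not determine how much of each is needed. We determine both requirements, at the level of exact exponents, for learning smooth predictors on the $N$-fold power of any closed manifold under independent shifts with bounded densities. Learning is possible with more than $e^{N\chi_{\rm d}}$ domains and $e^{N\chi_{\rm s}}$ samples in total. Every learner fails if either exponent is smaller. The exponent $\chi_{\rm s}$ is a maximal von Neumann entropy, and $\chi_{\rm d}$ is a maximal Holevo information, although the problem is entirely classical. For rough predictors, $\chi_{\rm d}$ approaches the mutual information between features and domain. For very smooth ones, it is governed by the variance of the meta-distribution in the linearized Wasserstein metric. Learning can succeed with exponentially fewer domains than the distribution-level Rademacher bound requires. Finally, for von Mises–Fisher domains on a hypersphere, we obtain the domain exponent as an explicit function of curvature and invariance.

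## 1 Introduction

Domain generalization asks for a predictor that is trained on several source domains and performs well on new ones. In the standard formulation, domains are drawn from a meta-distribution and samples are drawn from each domain (Blanchard et al., 2011). New domains are usually much more expensive than new samples. The central question is therefore how many domains are needed, and which property of the representation determines this number.

Classical theory answers the corresponding question for samples by measuring the size of the hypothesis class. For domains, size cannot be the whole answer. A domain carries more information than a single sample, and how much more depends on how it sits inside the population.

Li et al. (2022) lifted Rademacher analysis to the level of domains. Wang et al. (2026) argued that a theory separating the two levels must use the geometry of the representation space. They proved a bound whose confidence term improves with Ricci curvature and invariance. Their distribution-level complexity term is left unevaluated, and there is no lower bound. This leaves open both the quantity that separates the two levels and the true effect of curvature.

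This paper identifies that quantity. Embed the representation space smoothly in the unit sphere of a Hilbert space, and associate with each distribution its second-moment operator. A sample becomes an operator of rank one and has zero entropy. A domain becomes an operator of higher rank and has positive entropy. We show that the sample requirement is set by the entropy of the population. The domain requirement is set by this entropy minus the average entropy of a domain, a difference known as Holevo information (Holevo, 1973). In each case the least favorable embedding determines the exponent exactly.

Our contributions are the following.

- We determine the achievable exponents for the numbers of domains and samples on product spaces, with a converse for arbitrary learners (Theorem 3). The main tool is an operator covering theorem (Theorem 2).
- We relate the domain exponent to mutual information, Wasserstein geometry and curvature, and prove an exponential gap between learnability and the Rademacher bound (Theorem 4).
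- We compute both exponents in closed form on hyperspheres. The domain exponent strictly decreases with curvature and with invariance (Theorem 5).

## 2 Preliminaries

This section fixes the learning problem and recalls the bound that motivates it. Logarithms are natural, and all maps are assumed measurable.

### 2.1 Basic Notations and Definitions

A *domain* is a probability measure $D$ on a representation space $\mathbb Z$. Domains are drawn from a meta-distribution $\mathcal P$ with mean $\nu=E[D]$.

A *labeled domain* is a probability measure on $\mathbb Z\times[-1,1]$. A *labeling* of $\mathcal P$ is a law $\mathcal Q$ on labeled domains under which the feature marginal has law $\mathcal P$. The risk of $h$ is $\mathcal E(h)=E(h(Z)-Y)^2$, where $(Z,Y)$ comes from a fresh labeled domain.

The learner knows $\mathcal P$ but not $\mathcal Q$ (see Remark 2). For each of $m$ independent source domains, it receives the feature marginal $D_i$ and $n$ independent samples $(Z_{ij},Y_{ij})$. It may output any function $\hat h$. The minimax excess risk for a class $\mathcal H$ is

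$$
\mathrm{Err}_{m,n}(\mathcal H)=\inf_{\hat h}\sup_{\mathcal Q}\Big[E\,\mathcal E(\hat h)-\inf_{h\in\mathcal H}\mathcal E(h)\Big].
$$

### 2.2 Rademacher Complexity-Based Domain Generalization Theory

Write $\rho_D={\rm d}D/{\rm d}\nu$. The problem is *$C$-regular* if $\|\rho_D\|^2_{L^2(\nu)}\le C$ for all $D$, and its invariance is then $\mathrm{Inv}=(C-1)^{-1/2}$. With $\mathcal E_i$ the risk on the $i$-th source domain and $\sigma_i$ independent uniform signs, the distribution-level Rademacher complexity is

$$
\hat{\mathcal R}_{D_1,\dots,D_m}=E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_i\,\mathcal E_i(h).
$$

**Theorem 1 (Wang et al., 2026).** *Consider a $C$-regular problem on a $\mathrm{CD}(K,\infty)$ space with $K>0$. Under their covariate shift and loss assumptions, with probability at least $1-3\delta$, the risk of every $h\in\mathcal H$ exceeds its empirical risk by at most*

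$$
2\hat{\mathcal R}_{D_1,\dots,D_m}+O\Big(\sqrt{\tfrac{\log(2/\delta)}{m\,\mathrm{Inv}^2K}}\Big)+\text{sample-level terms}.
$$

We use this theorem only for comparison.

## 3 Main Result

We first define the two exponents and state the covering theorem. We then characterize the numbers of domains and samples, and describe their dependence on geometry.

### 3.1 Definitions of Holevo Information on the Domain Space

**Assumption 1.** The space $\mathbb Z$ is a closed connected Riemannian manifold of positive dimension, and $\nu$ has a smooth positive density. There is $b<\infty$ with $\rho_D\le b$ for all $D$.

Let $\Delta\ge0$ be the weighted Laplacian, so that $\langle f,\Delta f\rangle=\int|\nabla f|^2{\rm d}\nu$.

**Definition 1 ($N$-fold problem).** The representation space is $\mathbb Z^N$. A domain is $\mathbf D=D^1\otimes\dots\otimes D^N$, with independent factors of law $\mathcal P$. For $\lambda>0$, the class $\mathcal H_N=\mathcal H_N(\lambda)$ is the span of the Laplacian eigenfunctions on $\mathbb Z^N$ with eigenvalue at most $N\lambda$. We write $k(z)$ for the vector of values at $z$ of a real orthonormal basis of $\mathcal H_N$.

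**Definition 2 (Holevo information of an embedding).** An *embedding* is a map $\phi=(\phi_j):\mathbb Z\to\ell^2$ with $|\phi|=1$ almost everywhere. Its *energy* is $\sum_j\int|\nabla\phi_j|^2{\rm d}\nu$. Put $\Sigma_D=\int\phi\phi^\top{\rm d}D$ and $S(M)=-\operatorname{tr}M\log M$. The Holevo information of $\phi$ is

$$
\chi(\phi)=S(\Sigma_\nu)-E_{D\sim\mathcal P}\,S(\Sigma_D).
$$

**Definition 3 (Domain and sample exponents).** With suprema over embeddings of energy at most $\lambda$, set

$$
\chi_{\rm d}(\lambda)=\sup_\phi\chi(\phi),\qquad \chi_{\rm s}(\lambda)=\sup_\phi S(\Sigma_\nu).
$$

Both exponents are finite and involve only one copy of $\mathbb Z$. If the domains are replaced by point masses, the first formula becomes the second.

### 3.2 Operator Covering Analysis on the Domain Space

Let $I=E\,\mathrm{KL}(D\|\nu)$ be the mutual information between feature and domain. At its own typical points, $\mathbf D$ has density about $e^{NI}$. The next theorem shows that smooth functions see it as having density at most about $e^{N\chi_{\rm d}}$, up to a remainder that is small on average.

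**Theorem 2 (Operator Covering).** *Under Assumption 1, let $r>\chi_{\rm d}(\lambda)$. There are sets $\Omega_N\subset\mathbb Z^N$ and real matrices $P_{\mathbf D}\succeq0$ such that*

$$
\int_{\Omega_N}kk^\top{\rm d}\mathbf D\ \preceq\ e^{Nr}\,\mathrm{Id}+P_{\mathbf D},\qquad \nu^N(\Omega_N)\to1,\qquad \|E P_{\mathbf D}\|_{\rm op}\to0.
$$

The proof is in Appendix C.

### 3.3 Exact Exponents for the Numbers of Domains and Samples

**Theorem 3 (Exact Exponents).** *Under Assumption 1, let $\lambda>0$, $\frac1N\log m\to r_1\in[0,\infty)$ and $\frac1N\log n\to r_2\in[0,\infty]$.*

*(a) If $r_1>\chi_{\rm d}(\lambda)$ and $r_1+r_2>\chi_{\rm s}(\lambda)$, then $\mathrm{Err}_{m,n}(\mathcal H_N)\to0$.*

*(b) If $r_1<\chi_{\rm d}(\lambda)$ or $r_1+r_2<\chi_{\rm s}(\lambda)$, then $\liminf\mathrm{Err}_{m,n}(\mathcal H_N)\ge2/\pi$.*

The same exponents govern a class defined by smoothness alone. Let

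$$
\mathcal W_N=\Big\{h:\int|\nabla h|^2{\rm d}\nu^N\le\varepsilon^2N\lambda\Big\},
$$

which contains every $\varepsilon\sqrt{N\lambda}$-Lipschitz function.

**Corollary 1.** *In case (a), for every $\varepsilon>0$, some learner satisfies*

$$
\big(E\,\mathcal E(\hat h)\big)^{1/2}\le\inf_{h\in\mathcal W_N}\mathcal E(h)^{1/2}+\varepsilon+o(1)
$$

*uniformly over labelings. In case (b), for all sufficiently small $\varepsilon>0$, no learner does.*

Both proofs are in Appendix D. The two conditions separate the two levels of generalization. Additional samples can replace domains until each domain has about $e^{N(\chi_{\rm s}-\chi_{\rm d})}$ of them. Beyond that point they no longer reduce the exponent of $m$.

**Remark 1.** The labelings used in (b) are noiseless and agree with one common labeling function with probability tending to one. If distinct domains have disjoint supports, they satisfy covariate shift exactly. In general some slack is necessary: under exact covariate shift, one domain of full support reveals the labeling function as $n\to\infty$.

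**Remark 2.** When $\mathcal P$ has finite support, the learner in (a) needs no prior knowledge of it beyond the space $(\mathbb Z,\nu)$. See Appendix D.1.

### 3.4 Dependence on Invariance and Curvature

Define

$$
v_W=\sup_{f\text{ smooth, nonconstant}}\frac{\mathrm{Var}_{D\sim\mathcal P}\big(\int f\,{\rm d}D\big)}{\int|\nabla f|^2{\rm d}\nu}.
$$

This is the largest principal variance of $\mathcal P$ in the linearization of the Wasserstein metric at $\nu$ (Otto, 2001).

**Theorem 4 (Geometry of the Domain Exponent).** *Under Assumption 1, the following hold.*

*(a) We have $\chi_{\rm d}(\lambda)\le I$. As $\lambda\to\infty$, $\chi_{\rm d}(\lambda)\to I$ and $\chi_{\rm s}(\lambda)\to\infty$.*

*(b) As $\lambda\to0$, $\chi_{\rm d}(\lambda)=(v_W+o(1))\,\lambda\log(1/\lambda)$.*

*(c) If the problem is $C$-regular and $\mathrm{CD}(K,\infty)$ holds with $K>0$, then*

$$
v_W\le\frac1{\mathrm{Inv}^2K},\qquad \chi_{\rm d}(\lambda)\le\inf_{q\ge2}\Big[\frac{2I}q+\frac\lambda K\log(q-1)\Big].
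$$

*In particular, $\chi_{\rm d}(\lambda)<I$ whenever $\lambda<KI/2$.*

*(d) Suppose that the functions $\log\rho_D$ are uniformly Lipschitz and that $r_1<I$. For zero labels and the class of $1$-Lipschitz functions $\mathbb Z^N\to[0,1]$, we have $\liminf E\,\hat{\mathcal R}_{\mathbf D_1,\dots,\mathbf D_m}\ge1/2$.*

The proof is in Appendix E. Parts (b) and (c) show that the product $\mathrm{Inv}^2K$ from Theorem 1 controls the true exponent at low frequencies. The class in (d) lies in $\mathcal W_N$ for large $N$. Hence for $\chi_{\rm d}(\lambda)<r_1<I$, and with enough samples, learning succeeds while the Rademacher bound is vacuous.

## 4 Examples

We evaluate the exponents in two models.

### 4.1 Impact of Latent Space Curvature on the Hypersphere

Wang et al. (2026) test the effect of curvature using hyperspherical latent spaces. This geometry is not a product, but it can also be solved exactly.

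Take the round $N$-sphere of Ricci curvature $K>0$ with its uniform measure. Let $\mathcal H_N$ again be spanned by the eigenfunctions with eigenvalue at most $N\lambda$. A domain is a von Mises–Fisher distribution with uniformly random mean direction and concentration $\beta N$, where $\beta>0$. The mutual information per dimension tends to $I=-\frac12\log(1-t_0^2)$, where $t_0\in(0,1)$ solves $\beta=t_0/(1-t_0^2)$. Define

$$
G(y)=(1+x)\log(1+x)-x\log x,\qquad\text{where } x\ge0 \text{ and } x(1+x)=y.
$$

**Theorem 5 (Hypersphere).** *In this model, the conclusions of Theorem 3 hold with*

$$
\chi_{\rm s}=G\Big(\frac\lambda K\Big),\qquad \chi_{\rm d}=G\Big(\frac\lambda K\Big)-G\Big(e^{-2I}\frac\lambda K\Big).
$$

*The exponent $\chi_{\rm d}$ is strictly decreasing in $K$, strictly increasing in $I$, and tends to $I$ as $K\to0$.*

The proof is in Appendix F. For $I=0.5$ and $\lambda=1$, the formula gives:

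| $K$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| $\chi_{\rm d}$ | 0.486 | 0.394 | 0.160 | 0.031 |
| $\chi_{\rm s}$ | 2.160 | 1.076 | 0.315 | 0.056 |

Curvature enters only through $\lambda/K$. Shrinking the sphere therefore helps only if a predictor of the same smoothness remains accurate.

### 4.2 Number of Source Domains on the Boolean Cube

The proofs of Theorems 2 and 3 use only three properties of $\Delta$: it is a real nonnegative self-adjoint operator, $\Delta1=0$, and $\operatorname{tr}e^{-t\Delta}<\infty$ for $t>0$. They therefore apply to $\mathbb Z=\{\pm1\}$ with $\Delta f=f-\int f\,{\rm d}\nu$. Here $\mathcal H_N$ consists of the polynomials of degree at most $\lambda N$.

Take two equally likely domains with densities $1\pm\beta z$, where $0\le\beta\le1$. Up to isometry, every embedding is $\phi(z)=(\sqrt{1-x},z\sqrt x)$ and has energy $x$. Its Holevo information is concave in $x$ (Appendix C.1) and symmetric about $1/2$. Thus for $\lambda\le1/2$, with $H_2$ the binary entropy,

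$$
\chi_{\rm s}=H_2(\lambda),\qquad \chi_{\rm d}=H_2(\lambda)-H_2\Big(\tfrac12-\tfrac12\sqrt{1-4(1-\beta^2)\lambda(1-\lambda)}\Big).
$$

For $\beta=0.8$ and $\lambda=0.1$, we get $\chi_{\rm d}\approx0.178$. This is well below both $\chi_{\rm s}\approx0.325$ and $I\approx0.368$.

## 5 Conclusion

On product spaces and hyperspheres, the sample exponent is the von Neumann entropy of a smooth embedding, and the domain exponent is a Holevo information. This separates the two levels of generalization exactly and quantifies the effects of curvature and invariance. The results concern the squared loss and a fixed representation. They do not determine subexponential factors or address computation. Learned encoders and general dependent shifts remain open.

## Appendix A: Related Work

### A.1 Generalization

Bizeul and Klartag (2025) study the sample complexity of Lipschitz regression in high dimension. Bach (2023) develops von Neumann entropies of kernel covariance operators and compares them with Shannon quantities. Theorem 3 shows that an optimized quantity of this kind is an exact learning threshold. Chen et al. (2020) study weighted-sum estimators for worst-case bounded data under a known sampling law, using Gaussian sign rounding. Our estimator and hard labelings have these same forms. Learnability without uniform convergence is known in other settings (Shalev-Shwartz et al., 2010).

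### A.2 Domain Generalization

Dwork et al. (2025) characterize the number of domains up to polylogarithmic factors by a shattering dimension. Their objective is a per-domain error threshold, and their lower bound is a worst case over meta-distributions on an extended family of domains. Our result concerns average risk and holds for each product meta-distribution separately. Cai and Yuan (2011) find a transition between the number of curves and the number of points per curve in functional data analysis, where all curves share one design law. Kalavasis et al. (2024) show that low-degree polynomials transfer between distributions far better than density ratios suggest.

### A.3 Quantum Information

Theorem 2 is closely related to operator covering (Ahlswede and Winter, 2002) and measurement compression (Winter, 2004). It is closest to the version for arbitrary inputs by Berta et al. (2014). The matrices $\int kk^\top{\rm d}\mathbf D$ form a quantum measurement, and the functional $\chi[\kappa]$ below is a variant of its information gain. Our setting adds an infinite-dimensional space, an energy cutoff, and the constraint $|\phi|=1$, which reflects bounded labels. Obtaining sharp thresholds from multiplicative norms follows the strategy of Gupta and Wilde (2015). Passing from an operator inequality to a filter is related to a lemma of Datta and Renner (2009).

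## Appendix B: Operator Inequalities

A *state* is a positive operator of trace one. Write $S(A\|B)=\operatorname{tr}A(\log A-\log B)$. We use the following published facts, of which the first four concern finite matrices.

**(F1)** For $A,B\succeq0$ and $\alpha\ge1$, $\operatorname{tr}(A^{1/2}BA^{1/2})^\alpha\le\operatorname{tr}A^\alpha B^\alpha$ (Araki, 1990).

**(F2)** For Hermitian $H$, an invertible state $\kappa$ and $\alpha>0$,

$$
\operatorname{tr}\big(e^{H/(2\alpha)}\kappa^{1/\alpha}e^{H/(2\alpha)}\big)^\alpha\ge\operatorname{tr}e^{H+\log\kappa}\ge e^{\operatorname{tr}H\kappa}.
$$

These are the strengthened Golden–Thompson inequality (Hiai and Petz, 1993) and the Peierls–Bogoliubov inequality.

**(F3)** $S(A\|B)$ is convex in $A$ and does not increase under completely positive trace-preserving maps (Holevo, 2012).

**(F4)** Let $\Lambda$ be completely positive and $\alpha\ge1$. If $\operatorname{tr}\Lambda(B)^\alpha\le\gamma\operatorname{tr}B^\alpha$ for all $B\succeq0$, then the same holds for $\Lambda\otimes\mathrm{id}$ (Devetak et al., 2006, Lemma 5 and Theorem 7). By iteration, it holds for $\Lambda^{\otimes N}$ with constant $\gamma^N$.

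**(F5)** Entropy is concave and lower semicontinuous in trace norm, and $S(A+B)\le S(A)+S(B)$. The states with $\operatorname{tr}\Delta\kappa\le c$ form a trace-norm compact set on which $S$ is continuous. For $H=t\Delta+u$, with $t>0$ and $u$ a bounded real function,

$$
\log\operatorname{tr}e^{-H}=\sup_\kappa\,[S(\kappa)-\operatorname{tr}H\kappa],
$$

where $\kappa$ ranges over states of finite energy (Wehrl, 1978; Holevo, 2012).

**(F6)** For the same $t$ and $u$, $\operatorname{tr}(e^{-t\Delta/j}e^{-u/j})^j\to\operatorname{tr}e^{-t\Delta-u}$ as $j\to\infty$ (Neidhardt and Zagrebnov, 1990).

**(F7)** The condition $\mathrm{CD}(K,\infty)$ passes to products. For $K>0$, it implies a spectral gap of at least $K$, and $\|e^{-t\Delta}f\|_q\le\|f\|_2$ when $e^{2Kt}=q-1$ (Bakry et al., 2014).

## Appendix C: Proof of Theorem 2

### C.1 A Dual Form of the Exponents

Let $\kappa=\sum_jp_jf_jf_j^*$ be a state on complex $L^2(\nu)$, written in an orthonormal eigenbasis. Its *diagonal* is $\sum_jp_j|f_j|^2\in L^1(\nu)$, and its *energy* is $\operatorname{tr}\Delta\kappa$. Functions act on $L^2(\nu)$ by multiplication. Define

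$$
\chi[\kappa]=S(\kappa)-E\,S(\kappa^{1/2}\rho_D\kappa^{1/2}).
$$

If $\kappa$ is real with diagonal $1$, then $\phi=(\sqrt{p_j}f_j)$ is an embedding of the same energy, and $\Sigma_D$ is the matrix of $\kappa^{1/2}\rho_D\kappa^{1/2}$. So $\chi[\kappa]=\chi(\phi)$ and $S(\kappa)=S(\Sigma_\nu)$.

Conversely, for any embedding, $\Sigma_\nu$ has the same nonzero spectrum as the state $\sum_j\phi_j\phi_j^*$. By (F5),

$$
0\le\chi_{\rm d}(\lambda)\le\chi_{\rm s}(\lambda)\le\lambda+\log\operatorname{tr}e^{-\Delta}.
$$

Let $\mathcal S_0$ be the set of states supported in the span of finitely many eigenfunctions of $\Delta$. We claim that $\chi[\cdot]$ is concave on $\mathcal S_0$.

Fix such a span, and let $X_D$ be the compression of $\rho_D$ to it, so that $EX_D=\mathrm{Id}$. Suppose first that $\mathcal P$ has finitely many atoms, with weights $w_D$. Then $\Lambda\kappa=\bigoplus_Dw_DX_D^{1/2}\kappa X_D^{1/2}$ is completely positive and trace preserving. Moreover, $\chi[\kappa]$ differs from $S(\kappa)-S(\Lambda\kappa)$ by a linear function. For a convex combination $\kappa=\sum c_i\kappa_i$, (F3) gives

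$$
\chi[\kappa]-\sum_i c_i\chi[\kappa_i]=\sum_i c_i\big[S(\kappa_i\|\kappa)-S(\Lambda\kappa_i\|\Lambda\kappa)\big]\ge0.
$$

For general $\mathcal P$, approximate the bounded random matrix $X_D$ by its conditional expectations on finite $\sigma$-fields.

**Lemma 1.** *Let $(J,J^*)$ be either $(\chi[\cdot],\chi_{\rm d}(\lambda))$ or $(S,\chi_{\rm s}(\lambda))$. For each $\eta>0$, there are $t>0$ and a bounded real function $u$ with $\int u\,{\rm d}\nu=0$ such that*

$$
J(\kappa)\le J^*+\eta+t(\operatorname{tr}\Delta\kappa-\lambda)+\operatorname{tr}u\kappa\qquad\text{for all }\kappa\in\mathcal S_0. \tag{1}
$$

*Proof.* Averaging $\kappa$ with its complex conjugate preserves its diagonal and energy and does not decrease $J$. So it suffices to treat real states.

Let $\mathcal C\subset L^1(\nu)\times\mathbb R^2$ consist of the triples $(f,e,x)$ for which some real $\kappa\in\mathcal S_0$ has diagonal $f$, energy at most $e$, and $J(\kappa)\ge x$. This set is convex.

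The point $(1,\lambda,J^*+\eta/2)$ is not in its closure. Otherwise, by (F5), the corresponding states would have a subsequence $\kappa_i\to\kappa$ in trace norm with $S(\kappa_i)\to S(\kappa)$. The limit would be real, with diagonal $1$ and energy at most $\lambda$. The quantity

$$
S(\kappa^{1/2}\rho_D\kappa^{1/2})=S(\sqrt{\rho_D}\,\kappa\sqrt{\rho_D})
$$

is lower semicontinuous in $\kappa$ and at least $-b\log b$. Fatou's lemma would then give $J(\kappa)\ge J^*+\eta/2$, contradicting the definition of $J^*$.

By the Hahn–Banach theorem, there are $u\in L^\infty$ and $c,t\in\mathbb R$ with

$$
c\,(x-J^*-\eta/2)<t(e-\lambda)+\int u(f-1)\,{\rm d}\nu\qquad\text{on }\mathcal C.
$$

Since $e$ may be increased and $x$ decreased, $c,t\ge0$. The projection onto constants gives $(1,0,0)\in\mathcal C$, which forces $c>0$. Normalize to $c=1$, subtract from $u$ its mean, and increase $t$ by $\eta/(2\lambda)$. ∎

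### C.2 An Inequality for One Factor

Choose $\eta>0$ with $r\ge\chi_{\rm d}(\lambda)+4\eta$, and take $t,u$ from Lemma 1 for $J=\chi[\cdot]$. Let $0<s\le1/2$ satisfy $s\|u\|_\infty\le1$, and put $\alpha=1+s$. Below, $c$ denotes constants that depend only on $b$ and $\|u\|_\infty$.

Let $\mathsf H$ be the span of the eigenfunctions on $\mathbb Z$ with eigenvalue at most $N\lambda$. Let $X'_D$ be the compression of $\rho_De^{-su/\alpha}$ to $\mathsf H$, and let $T=e^{-st\Delta/(2\alpha)}$. We claim that for all $B\succeq0$ on $\mathsf H$,

$$
E\operatorname{tr}\big(X_D'^{1/2}TBTX_D'^{1/2}\big)^\alpha\le\gamma\operatorname{tr}B^\alpha,\qquad \log\gamma=s\big(\chi_{\rm d}(\lambda)+\eta-t\lambda\big)+cs^2. \tag{2}
$$

By continuity and homogeneity, assume that $TBT=\kappa^{1/\alpha}$ for an invertible state $\kappa$ on $\mathsf H$. By (F2),

$$
\operatorname{tr}B^\alpha\ge\exp(st\operatorname{tr}\Delta\kappa). \tag{3}
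$$

Put $\Sigma'=\kappa^{1/2}X'_D\kappa^{1/2}$. The trace on the left of (2) equals $\operatorname{tr}(\kappa^{-s/(2\alpha)}\Sigma'\kappa^{-s/(2\alpha)})^\alpha$. By (F1), this is at most $\operatorname{tr}\Sigma'^{\alpha}\kappa^{-s}$.

We now use the distribution of Nussbaum and Szkoła (2009). Let $(p'_i,e_i)$ and $(p_j,f_j)$ be the eigenpairs of $\Sigma'$ and $\kappa$. Let $x$ equal $p'_i/p_j$ with probability $p_j|\langle e_i,f_j\rangle|^2$, and write $\langle\cdot\rangle$ for the mean under this law. Then

$$
\langle x^\alpha\rangle=\operatorname{tr}\Sigma'^{\alpha}\kappa^{-s},\quad \langle x\rangle=\operatorname{tr}\Sigma',\quad \langle x\log x\rangle=S(\Sigma'\|\kappa),\quad \langle x^2\rangle=\operatorname{tr}X'_D\kappa X'_D\le9b^2.
$$

Taylor's formula in $s$ gives $x^{1+s}\le x+sx\log x+cs^2(1+x^2)$. Hence

$$
\operatorname{tr}\Sigma'^{\alpha}\kappa^{-s}\le\operatorname{tr}\Sigma'+sS(\Sigma'\|\kappa)+cs^2. \tag{4}
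$$

We average the terms of (4) over $D$. Since $E\rho_D=1$, the first satisfies

$$
E\operatorname{tr}\Sigma'\le1-s\operatorname{tr}u\kappa+cs^2.
$$

For the second, write $e^{-su/\alpha}=1-\theta+\theta v$, where $\theta=s\|u\|_\infty$ and $0\le v\le3$. The same spectral calculation, with $x\log x\le x^2$, gives $S(\kappa^{1/2}\rho_Dv\kappa^{1/2}\|\kappa)\le9b^2$. Also $E\,S(\kappa^{1/2}\rho_D\kappa^{1/2}\|\kappa)=\chi[\kappa]$, which is nonnegative by convexity. Using convexity once more,

$$
E\,S(\Sigma'\|\kappa)\le\chi[\kappa]+cs.
$$

The left side of (2) is therefore at most $\exp\big(s(\chi[\kappa]-\operatorname{tr}u\kappa)+cs^2\big)$. Together with (1) and (3), this proves (2).

The constant $c$ does not depend on $\mathsf H$. We may thus fix $s$, independently of $N$, so that $cs\le\eta$ in (2).

### C.3 Tensorization

If $\mathcal P$ has finitely many atoms, apply (F4) to the map

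$$
B\mapsto\bigoplus_Dw_D^{1/\alpha}X_D'^{1/2}TBTX_D'^{1/2}.
$$

For $B\succeq0$ on $\mathsf H^{\otimes N}$ and $M=T^{\otimes N}BT^{\otimes N}$, this gives

$$
E\operatorname{tr}\Big(M^{1/2}\big(\textstyle\bigotimes_iX'_{D^i}\big)M^{1/2}\Big)^\alpha\le\gamma^N\operatorname{tr}B^\alpha. \tag{5}
$$

For general $\mathcal P$, replace $X'_D$ by its conditional expectations on finite $\sigma$-fields. This preserves (2), because $X\mapsto\operatorname{tr}(A^{1/2}XA^{1/2})^\alpha$ is convex for each $A\succeq0$. Then (5) follows by bounded convergence.

Set

$$
\Omega_N=\Big\{z:\sum_iu(z_i)\le N\eta\Big\},\qquad X_{\mathbf D}=\int_{\Omega_N}kk^\top{\rm d}\mathbf D.
$$

The law of large numbers gives $\nu^N(\Omega_N)\to1$.

Let $\omega$ be a state on $\mathcal H_N\subset\mathsf H^{\otimes N}$, and take $M=\omega^{1/\alpha}$. The space $\mathcal H_N$ is invariant under $T^{\otimes N}$, whose inverse has norm at most $e^{stN\lambda/(2\alpha)}$ there. So $\operatorname{tr}B^\alpha\le e^{stN\lambda}$. Since

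$$
1_{\Omega_N}(z)\le e^{sN\eta/\alpha}\prod_ie^{-su(z_i)/\alpha},
$$

inequality (5) yields

$$
E\operatorname{tr}\big(\omega^{1/(2\alpha)}X_{\mathbf D}\,\omega^{1/(2\alpha)}\big)^\alpha\le e^{sN(\chi_{\rm d}(\lambda)+3\eta)}. \tag{6}
$$

### C.4 Construction of the Remainder

Let $\tau=e^{Nr}$, and first take $\omega$ real and invertible. Put $W=\omega^{1/2}(X_{\mathbf D}-\tau)\omega^{1/2}$. Let $Q$ be the projection onto its positive eigenspace, and let $y=\operatorname{tr}Q\omega^{1/2}X_{\mathbf D}\omega^{1/2}$. Then $\operatorname{tr}W_+\le y$ and $\operatorname{tr}Q\omega\le y/\tau$.

Let $\alpha'=\alpha/s$ be the conjugate exponent. Hölder's inequality for Schatten norms, followed by (F1), gives

$$
y\le\big\|\omega^{1/(2\alpha')}Q\,\omega^{1/(2\alpha')}\big\|_{\alpha'}\big\|\omega^{1/(2\alpha)}X_{\mathbf D}\,\omega^{1/(2\alpha)}\big\|_\alpha
\le(y/\tau)^{1/\alpha'}\big\|\omega^{1/(2\alpha)}X_{\mathbf D}\,\omega^{1/(2\alpha)}\big\|_\alpha.
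$$

Rearranging and using (6), we get $Ey\le\tau^{-s}e^{sN(\chi_{\rm d}(\lambda)+3\eta)}\le e^{-sN\eta}$.

Call a bounded family $(P_{\mathbf D})$ *feasible* if $P_{\mathbf D}\succeq0$ and $P_{\mathbf D}\succeq X_{\mathbf D}-\tau$. The family $P_{\mathbf D}=\omega^{-1/2}W_+\omega^{-1/2}$ is feasible and satisfies $E\operatorname{tr}\omega P_{\mathbf D}\le e^{-sN\eta}$. Every real state is at most twice an invertible real state, so

$$
\sup_\omega\ \inf_{P\text{ feasible}}E\operatorname{tr}\omega P_{\mathbf D}\le2e^{-sN\eta}.
$$

The objective is bilinear, both sets are convex, and the set of states is compact. The minimax theorem therefore gives a single feasible family with $\|EP_{\mathbf D}\|_{\rm op}\le3e^{-sN\eta}$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

### D.1 Achievability

Consider any finite-dimensional linear class $\mathcal H$ with orthonormal basis vector $k$. For a *filter* $a(D,z)$, define

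$$
\hat w=\frac1{mn}\sum_{i,j}Y_{ij}\,a(D_i,Z_{ij}),\qquad \hat h=\langle\hat w,k\rangle.
$$

The excess risk of $\hat h$ is $|\hat w-E[Yk]|^2$. Split its expectation into squared bias, variance between domains, and variance within domains. Since $|Y|\le1$, this gives

$$
\mathrm{Err}_{m,n}(\mathcal H)\le\sup_{|v|=1}\big(E|\langle v,k-a\rangle|\big)^2+\frac1m\sup_D\Big\|\int aa^\top{\rm d}D\Big\|_{\rm op}+\frac{E|a|^2}{mn}. \tag{7}
$$

**Domain level.** Take $\chi_{\rm d}(\lambda)<r<r_1$ and $\tau=e^{Nr}$. With $P=P_{\mathbf D}$ from Theorem 2, set

$$
a_0=\tau(\tau+P)^{-1}k\,1_{\Omega_N},\qquad e=k\,1_{\Omega_N}-a_0=P(\tau+P)^{-1}k\,1_{\Omega_N}.
$$

Theorem 2 gives

$$
\int a_0a_0^\top{\rm d}\mathbf D\preceq\tau^2(\tau+P)^{-1}\preceq\tau\,\mathrm{Id},\qquad \int ee^\top{\rm d}\mathbf D\preceq P^2(\tau+P)^{-1}\preceq P.
$$

Hence, uniformly over $|v|\le1$,

$$
E|\langle v,k-a_0\rangle|\le\nu^N(\Omega_N^c)^{1/2}+\|EP\|_{\rm op}^{1/2}=o(1),\qquad E\langle v,a_0\rangle^2\le1+o(1). \tag{8}
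$$

**Sample level.** Choose $\eta>0$ with $\chi_{\rm s}(\lambda)+3\eta<r_1+r_2$. Take new $t,u$ from Lemma 1 for $J=S$. By Rayleigh–Ritz approximation, the supremum in (F5) may be restricted to $\mathcal S_0$. So (1) gives

$$
\operatorname{tr}e^{-t\Delta-u}\le e^{\chi_{\rm s}(\lambda)+\eta-t\lambda}.
$$

By (F6), there is a fixed integer $j$ for which $L=e^{-t\Delta/(2j)}e^{-u/j}e^{-t\Delta/(2j)}$ satisfies $\operatorname{tr}L^j\le e^{\chi_{\rm s}(\lambda)+2\eta-t\lambda}$.

Let $\Omega'=\{\sum_iu(z_i)\le N\eta\}$ and $R=\int_{\Omega'}kk^\top{\rm d}\nu^N$. We have $1_{\Omega'}\le e^{N\eta/j}\prod_ie^{-u(z_i)/j}$. The operator $(e^{t\Delta/(2j)})^{\otimes N}$ preserves $\mathcal H_N$ and has norm at most $e^{tN\lambda/(2j)}$ there. Therefore

$$
\operatorname{tr}R^j\le e^{N\eta+tN\lambda}(\operatorname{tr}L^j)^N\le e^{N(\chi_{\rm s}(\lambda)+3\eta)}.
$$

Let $Q$ project onto the eigenvalues of $R$ that are at least $1/N$. Then $\operatorname{rank}Q\le N^je^{N(\chi_{\rm s}(\lambda)+3\eta)}$, and for $|v|=1$,

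$$
E|\langle v,(\mathrm{Id}-Q)k\rangle|\le N^{-1/2}+\nu^N(\Omega'^c)^{1/2}=o(1). \tag{9}
$$

**Combination.** Use $a=Qa_0$ in (7). The first term tends to zero by (8) and (9). The second is at most $\tau/m$. By (8), the third is at most $(1+o(1))\operatorname{rank}Q/(mn)$. These also tend to zero, which proves (a).

**Justification of Remark 2.** Suppose that $\mathcal P$ has finite support. Estimate its atoms and weights from the factors of half of the source domains. Since $m$ is exponential in $N$, all weights have relative error at most $N^{-2}$ with probability tending to one. The estimated and true laws of $\mathbf D$ then have likelihood ratio $1+o(1)$ everywhere.

On this event, the right side of (7) changes by a factor $1+o(1)$, uniformly over filters. Choose a nearly optimal filter for the estimated law and apply it to the other half of the data. Projecting $\hat w$ onto the unit ball, which contains $E[Yk]$, bounds the loss on the remaining event.

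### D.2 Converse

The following lemma applies to any sequence of problems with linear classes $\mathcal H$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, acting coordinatewise on vector-valued maps.

**Lemma 2.** *Suppose that there are unit-norm maps $\Phi$ into $\ell^2$ and numbers $A,A'\ge1$ such that:*

1. *$\|\Phi-\Pi\Phi\|_{L^2(\nu)}\to0$;*
2. *the eigenvalues of $\Sigma=\int\Phi\Phi^\top{\rm d}\nu$ that exceed $1/A$ have sum $o(1)$;*
3. *there are orthogonal projections $Q_D$ of rank at most $A'$ with $E|\Phi(Z)-Q_D\Phi(Z)|^2\to0$, where $Z\sim D$.*

*If $m\min(A',n)/A\to0$, then $\liminf\mathrm{Err}_{m,n}(\mathcal H)\ge2/\pi$.*

*Proof.* Let $g$ be a standard Gaussian sequence, and put $F(z)=\langle g,\Phi(z)\rangle$. Let $\psi$ be bounded, odd and continuous away from zero. In domain $D$, assign the label

$$
Y=\psi(\langle g,Q_D\Phi(Z)\rangle).
$$

Condition on the source domains and inputs, which are independent of $g$. The training labels are functions of $Qg$, where $Q$ projects onto the span of the vectors $Q_{D_i}\Phi(Z_{ij})$. Its rank is at most $m\min(A',n)$. For a fresh pair $(D,Z)$, condition 2 gives

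$$
E|Q\Phi(Z)|^2=E\operatorname{tr}Q\Sigma\le m\min(A',n)/A+o(1)\to0.
$$

Put $Y'=\psi(\langle g,(\mathrm{Id}-Q)\Phi(Z)\rangle)$. The variable $F(Z)$ is standard normal. By the last display and condition 3, both $Y'$ and $Y$ are within $o(1)$ of $\psi(F(Z))$ in $L^2$.

By symmetry of $(\mathrm{Id}-Q)g$, the variable $Y'$ has mean zero given the training data and $Z$. So every learner satisfies

$$
\|\hat h(Z)-Y\|_2\ge\|Y'\|_2-o(1)=\|\psi(F)\|_2-o(1), \tag{10}
$$

where the norms also average over $g$.

Take $\psi=\operatorname{sign}$. By (10), the learner's average risk is at least $1-o(1)$. By condition 1, the hypothesis $\sqrt{2/\pi}\,\Pi F\in\mathcal H$ has average risk $1-2/\pi+o(1)$. The worst-case excess risk is at least its average over $g$. ∎

To prove (b), take an embedding $\phi$ of energy at most $\lambda$ and a small $\eta>0$. Put

$$
N'=\lfloor(1-\eta)N\rfloor,\qquad \Phi(z)=\phi(z_1)\otimes\dots\otimes\phi(z_{N'}).
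$$

Each condition of Lemma 2 follows from the weak law of large numbers.

1. The Laplacian spectral measure of $\phi$, summed over its coordinates, is a probability measure with mean at most $\lambda$. That of $\Phi$ is its $N'$-fold convolution. So condition 1 holds, even for the smaller class $\mathcal H_N(\lambda')$ with $\lambda'=(1-\eta/2)\lambda$.

2. Draw an eigenvalue of $\Sigma_\nu^{\otimes N'}$, counted with multiplicity, with probability equal to its value. Its negative logarithm is a sum of $N'$ i.i.d. variables of mean $S(\Sigma_\nu)$. So condition 2 holds with $A=e^{N'(S(\Sigma_\nu)-\eta)}$.

3. Put $A'=e^{N'(ES(\Sigma_D)+\eta)}$. Let $Q_{\mathbf D}$ project onto the eigenvalues of $\bigotimes_{i\le N'}\Sigma_{D^i}$ that are at least $1/A'$. This operator has trace one, so the rank is at most $A'$. Drawing first $\mathbf D$ and then an eigenvalue gives condition 3.

Under either hypothesis of (b), we can choose $\phi$ and $\eta$ so that $m\min(A',n)/A\to0$. This completes the proof of Theorem 3. ∎

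### D.3 Proof of Corollary 1

Every $h\in\mathcal W_N$ is within $\varepsilon$ of $\mathcal H_N(\lambda)$ in $L^2(\nu^N)$. So the first assertion follows from Theorem 3(a) and the triangle inequality.

For the second, use the construction of D.2, with $\Pi$ projecting onto $\mathcal H_N(\lambda')$. Fix $1<c<\sqrt{\lambda/\lambda'}$, and let $\psi(x)$ be $c\varepsilon x$ clipped to $[-1,1]$.

The variable $\int F^2{\rm d}\nu^N$ has mean one and variance $2\operatorname{tr}\Sigma^2\to0$. Hence $c\varepsilon\,\Pi F\in\mathcal W_N$ with probability tending to one. On the complementary event, compare with $h=0$, whose risk is at most one.

If the guarantee held, taking its $L^2$ norm over $g$ and using (10) would give

$$
\|\psi(F)\|_2\le\|c\varepsilon F-\psi(F)\|_2+\varepsilon.
$$

As $\varepsilon\to0$, the clipping error is $o(\varepsilon)$. The inequality becomes $c\varepsilon\le\varepsilon+o(\varepsilon)$, which is false for small $\varepsilon$. ∎

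## Appendix E: Proof of Theorem 4

**Part (c).** By Cauchy–Schwarz and the spectral gap,

$$
\mathrm{Var}\Big(\int f\,{\rm d}D\Big)\le E\|\rho_D-1\|_2^2\,\mathrm{Var}_\nu f\le\frac{C-1}K\int|\nabla f|^2{\rm d}\nu.
$$

This proves the bound on $v_W$.

Next use the filter $a=k\,1\{\rho_{\mathbf D}\le e^{N(I+\eta)}\}$ in (7). Its bias tends to zero by the law of large numbers. Let $\tilde\rho$ be the correspondingly truncated density. For $h\in\mathcal H_N$ with $\|h\|_2=1$, Hölder's inequality and (F7) give

$$
\int h^2\tilde\rho\,{\rm d}\nu^N\le\|h\|_q^2\,\|\tilde\rho\|_\infty^{2/q}\le(q-1)^{N\lambda/K}e^{2N(I+\eta)/q}.
$$

If $r_1$ exceeds the exponent on the right and $n$ grows fast enough, then (7) tends to zero. By Theorem 3(b), that exponent is at least $\chi_{\rm d}(\lambda)$. Now let $\eta\to0$. The derivative of the resulting bound at $q=2$ is $\lambda/K-I/2$, which gives the last assertion.

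**Part (a).** The case $q=2$ above uses no curvature and gives $\chi_{\rm d}\le I$.

For a finite partition $(A_j)$ into sets of positive measure, the functions $\phi_j=(e^{-t\Delta}1_{A_j})^{1/2}$ form a smooth embedding. As $t\to0$, $\Sigma_D\to\operatorname{diag}(D(A_j))$. So $S(\Sigma_\nu)$ tends to the entropy of the partition, and $\chi(\phi)$ tends to the mutual information between the domain and the cell. Their suprema over partitions are $\infty$ and $I$, respectively.

**Part (b), lower bound.** For smooth nonconstant $f$, let $\phi=(\cos\delta f,\sin\delta f)$. Its energy is $\delta^2\int|\nabla f|^2{\rm d}\nu$. Uniformly in $D$, the smaller eigenvalue of $\Sigma_D$ is

$$
\tfrac12\Big(1-\Big|\int e^{2i\delta f}{\rm d}D\Big|\Big)=\delta^2\,\mathrm{Var}_Df+O(\delta^3),
$$

where $\mathrm{Var}_D$ denotes variance under $D$. The same holds for $\nu$. The law of total variance gives

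$$
\chi(\phi)=\delta^2\log(\delta^{-2})\,\mathrm{Var}\Big(\int f\,{\rm d}D\Big)+O(\delta^2).
$$

Let $\delta\to0$, and then optimize over $f$.

**Part (b), upper bound.** Let $\phi$ have energy at most $\lambda$. Rotate it so that its mean is a nonnegative multiple of the zeroth basis vector, and write $\phi=(\phi_0,\phi')$. By the Poincaré inequality,

$$
\|\phi_0-1\|^2+\|\phi'\|^2=O(\lambda)
$$

in $L^2(\nu)$. Since $\rho_D\le b$, the same holds uniformly in every $L^2(D)$.

Put $x=\|\phi'\|^2_{L^2(\nu)}=\mathrm{Var}_\nu\phi'$, where variances of vectors are summed over coordinates. Apply subadditivity in (F5) to $\phi_0\phi_0^*+\sum_{j\ge1}\phi_j\phi_j^*$, and the variational formula to the normalized second term. This gives

$$
S(\Sigma_\nu)\le x+x\log\frac1x+\lambda+x\log\operatorname{tr}e^{-\Delta}\le\mathrm{Var}_\nu(\phi')\log\frac1\lambda+O(\lambda).
$$

The operator $\sum_j\phi_j\phi_j^*$ on $L^2(D)$ has the same nonzero spectrum as $\Sigma_D$. It is within $O(\sqrt\lambda)$ of the projection onto constants. Hence its top unit eigenvector $f$ is within $O(\sqrt\lambda)$ of $\pm1$.

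The sum $y$ of its remaining eigenvalues satisfies $y\le\mathrm{Var}_D\phi=O(\lambda)$ and

$$
y\ge\sum_{j\ge1}\big(\|\phi_j\|_{L^2(D)}^2-\langle\phi_j,f\rangle_{L^2(D)}^2\big)\ge\mathrm{Var}_D\phi'-O(\lambda^{3/2}).
$$

Therefore

$$
S(\Sigma_D)\ge y\log\frac1y\ge\mathrm{Var}_D(\phi')\log\frac1\lambda-O(\lambda).
$$

Finally,

$$
\mathrm{Var}_\nu\phi'-E\,\mathrm{Var}_D\phi'=\sum_{j\ge1}\mathrm{Var}\Big(\int\phi_j\,{\rm d}D\Big)\le v_W\lambda.
$$

Thus $\chi(\phi)\le v_W\lambda\log(1/\lambda)+O(\lambda)$.

**Part (d).** Choose $\eta>0$ with $r_1<I-2\eta$. Given the signs, let $h$ be the function

$$
\frac{\max_{i:\sigma_i=1}\log\rho_{\mathbf D_i}-N(I-2\eta)}{N\eta}
$$

clipped to $[0,1]$, with $h=0$ if no sign is positive. Its Lipschitz constant is $O(N^{-1/2})$.

If $\sigma_i=1$, the law of large numbers gives $E\int h^2{\rm d}\mathbf D_i\to1$. If $\sigma_i=-1$, then $\mathbf D_i$ is independent of $h$, and Markov's inequality gives

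$$
E\int h^2{\rm d}\mathbf D_i=E\int h^2{\rm d}\nu^N\le me^{-N(I-2\eta)}\to0.
$$

Both estimates are uniform in the signs. Averaging over them proves the claim. ∎

## Appendix F: Proof of Theorem 5

Rescale to the unit sphere $S^N$. Under the domain $D_\theta$ with mean direction $\theta$, the height $t=\langle\theta,z\rangle$ has density proportional to $e^{\beta Nt}(1-t^2)^{(N-2)/2}$. Laplace's method gives the stated value of $I$, and shows that $1-t^2\to e^{-2I}$ in probability.

We use standard facts on spherical harmonics (Dai and Xu, 2013). Let $E_q$ be the space of harmonics of degree $q$, with dimension $d_q$, basis vector $k_q$ and eigenvalue $\mu_q=q(q+N-1)$. Let $d'_j$ and $\mu'_j$ be the corresponding numbers on $S^{N-1}$. Put $y_q=\mu_q/N^2$ and $y'_j=\mu'_j/N^2$.

Then $\mathcal H_N=\bigoplus_{q\le q_*}E_q$, with $y_{q_*}\to\lambda/K$. By Stirling's formula, uniformly for $j,q\le q_*$,

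$$
\log d_q=NG(y_q)+o(N),\qquad \log d'_j=NG(y'_j)+o(N). \tag{11}
$$

**Monotonicity.** With $y=x(1+x)$ and $w=1/(1+2x)$, differentiation gives

$$
yG'(y)=\frac{(1-w^2)\operatorname{artanh}w}{2w}=\frac12-\sum_{i\ge1}\frac{w^{2i}}{4i^2-1}.
$$

This increases strictly from $0$ to $1/2$ as $y$ increases. The difference $G(y)-G(e^{-2I}y)$ is its integral in the variable $\log y$ over an interval of length $2I$. So the difference increases strictly in $y$ and in $I$, and tends to $I$ as $y\to\infty$.

**Frequencies within a domain.** Under the stabilizer of $\theta$, the space $E_q$ splits into irreducible subspaces indexed by $0\le j\le q$. The $j$-th has dimension $d'_j$ and restricts to harmonics of degree $j$ on each latitude. Let $\Pi^\theta_{q,j}$ be the corresponding projections on coefficient vectors. Since $|k_q|^2=d_q$, the numbers

$$
\pi_q(j)=d_q^{-1}\int|\Pi^\theta_{q,j}k_q|^2{\rm d}D_\theta
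$$

form a probability distribution in $j$.

Let $P_q$ and $\tilde P_j$ be the zonal polynomials of $S^N$ and $S^{N-1}$, normalized to equal one at $1$. The addition formula, applied to two points on the same latitude, gives

$$
E_t\,P_q\big(t^2+(1-t^2)v\big)=\sum_j\pi_q(j)\tilde P_j(v). \tag{12}
$$

The equation $(1-x^2)P_q''-NxP_q'+\mu_qP_q=0$ yields

$$
P_q'(1)=\frac{\mu_q}N,\qquad P_q''(1)=\frac{\mu_q(\mu_q-N)}{N(N+2)}.
$$

The same formulas hold for $\tilde P_j$, with $\mu'_j$ and $N-1$. Differentiating (12) once and twice at $v=1$, we obtain

$$
\sum_j\pi_q(j)\,(y'_j)^i=E(1-t^2)^i\,y_q^i+O(1/N),\qquad i=1,2.
$$

It follows that $\sum_j\pi_q(j)(y'_j-e^{-2I}y_q)^2\to0$, uniformly in $q\le q_*$.

Call $(q,j)$ *typical* if $|y'_j-e^{-2I}y_q|\le\delta_N$. Choose $\delta_N\to0$ so slowly that the atypical $\pi_q$-mass tends to zero uniformly in $q$. Let $Q_{\theta,q}$ be the sum of the typical projections $\Pi^\theta_{q,j}$.

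**Achievability.** Use the filter $a=(Q_{\theta,q}k_q)_{q\le q_*}$ in (7). We bound its three terms.

1. The matrix $E(k-a)(k-a)^\top$ commutes with the orthogonal group, and the spaces $E_q$ are inequivalent and irreducible. By Schur's lemma, it acts on each $E_q$ as a scalar. Taking traces shows that this scalar is the atypical mass. Thus the bias tends to zero.

2. The matrix $\int aa^\top{\rm d}D_\theta$ is positive semidefinite. Its norm is at most the sum of the norms of its $O(N^2)$ diagonal blocks, indexed by typical pairs. By Schur's lemma for the stabilizer, the block $(q,j)$ is the scalar $d_q\pi_q(j)/d'_j$. By (11) and monotonicity, the sum is at most $e^{N\chi_{\rm d}+o(N)}$.

3. We have $E|a|^2\le\dim\mathcal H_N=e^{N\chi_{\rm s}+o(N)}$.

Hence (7) tends to zero when $r_1>\chi_{\rm d}$ and $r_1+r_2>\chi_{\rm s}$.

**Converse.** Apply Lemma 2 with

$$
\Phi=k_{q_*}/\sqrt{d_{q_*}},\qquad A=d_{q_*},\qquad Q_{D_\theta}=Q_{\theta,q_*}.
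$$

Condition 1 is immediate, and condition 2 holds because $\Sigma=\mathrm{Id}/d_{q_*}$. Condition 3 holds because the atypical mass tends to zero. By (11), $A=e^{N\chi_{\rm s}+o(N)}$, and we may take $A'=e^{N(\chi_{\rm s}-\chi_{\rm d})+o(N)}$. Thus $m\min(A',n)/A\to0$ whenever $r_1<\chi_{\rm d}$ or $r_1+r_2<\chi_{\rm s}$. ∎
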